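# The retraining cost of constrained statistical learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained learning problems are commonly solved through their empirical dual, which means training an unconstrained model many times with different weights on the constraints. We ask whether solving the dual is the cheapest use of these trainings when the losses are convex. It is not. Suppose the constraints are convex Lipschitz functions of a scalar score, as in binary classification or regression. Solving the empirical dual to accuracy $\eta$ then takes $\Theta(\eta^{-1/2})$ trainings. Finding an average of trained models that is $\eta$-feasible, and whose risk exceeds the dual value by at most $\eta$, takes only $\Theta(\eta^{-2/5})$. The upper bounds hold for every parameterization and any number of constraints, and the lower bounds hold for all randomized algorithms. We also determine, up to absolute constants, how both costs depend on the number of labels. A fair learning example illustrates the results.

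## 1. Introduction

Fairness, robustness, and risk aversion are naturally expressed as constraints on expected losses. Chamon, Paternain, Calvo-Fullana, and Ribeiro [1] proposed handling such problems through their *empirical dual*. For convex losses and rich parameterizations, they bounded the distance between its value and that of the statistical problem, and concluded that constraints do not make learning harder. Later work treated non-convex losses [2] and the feasibility of the resulting models [3].

Each evaluation of the dual function, however, is a complete training of the model. The cost of constraints therefore depends on how many evaluations are needed. Moreover, the user wants a good predictor, and it is not clear that one must solve the dual to find it.

Dual ascent and multiplicative weights reach accuracy $\eta$ in order $\eta^{-2}$ trainings, times a factor that grows with the number $m$ of constraints [2, 4, 5]. For general linear programs this exponent cannot be lowered [6]. Cutting-plane methods need $O(m\log(1/\eta))$ trainings [7]. Two recent works lead to better bounds for scalar predictions and a fixed number of labels. Bullins et al. [8] control the complexity of convex optimization by a sequential fat-shattering dimension, and obtain $\tilde O(\eta^{-1})$ queries when the variable is a Lipschitz function on an interval. Gopalan et al. [9] approximate all convex Lipschitz functions on an interval by a space of dimension $\tilde O(\eta^{-2/3})$, in which one can then run a cutting-plane method. All of these routes solve the dual.

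In this work, we determine the optimal number of trainings for both tasks and find that they differ. With a fixed number of labels, the dual costs $\Theta(\eta^{-1/2})$ trainings. This is the metric entropy exponent of convex functions [10], as the viewpoint of [8] would suggest. Learning costs only $\Theta(\eta^{-2/5})$. Hence, every method that produces near-optimal multipliers, or a near-optimal randomization over the trained models, is polynomially suboptimal in the worst case.

The argument has three steps. First, we solve the dual by a center-of-gravity method whose potential is the Wills functional (Section 3). The closest methods we know are the level method [11] and its Steiner-point version [12]. Second, we replace each trained model by the segment joining it to the current predictor. Scores along a segment are spread out, and a maximal inequality turns this into faster convergence (Section 4). Third, we prove matching lower bounds and combine the results in Theorem 1 (Section 5). We close with a fair learning example.

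## 2. Constrained statistical learning by retraining

Let $\mathcal F$ be a convex set of real functions and let $\mathcal D$ be a distribution of pairs $(x,y)$. The problem studied in [1] is

$$
P^\star=\min_{\phi\in\mathcal F}\ \mathbb E[\ell_0(\phi(x),y)]
\quad\text{subject to}\quad
\mathbb E[\ell_i(\phi(x),y)]\le c_i,\quad i=1,\dots,m. \tag{P-CSL}
$$

Computation takes place in a parameterized class $\mathcal P\subseteq\mathcal F$, which need not be convex. It is an *$\epsilon$-parameterization* if every $\phi\in\mathcal F$ has some $f\in\mathcal P$ with $\mathbb E|f(x)-\phi(x)|\le\epsilon$. Given $N$ samples, write the empirical risk and the slacks as

$$
R_N(\phi)=\frac1N\sum_{n=1}^N\ell_0(\phi(x_n),y_n),\qquad
s_i(\phi)=\frac1N\sum_{n=1}^N\ell_i(\phi(x_n),y_n)-c_i .
$$

The empirical dual, whose value is denoted $D^\star_{\epsilon,N}$ in [1], is

$$
D^\star=\max_{\lambda\in\mathbb R^m_+}d_N(\lambda),\qquad
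d_N(\lambda)=\min_{\phi\in\mathcal P}\ R_N(\phi)+\langle\lambda,s(\phi)\rangle. \tag{1}
$$

We assume the minimum is attained. Let $\mathcal C$ be the set of convex $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$, and let $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le1\}$.

**A.1** The loss $\ell_0(\cdot,y)$ is convex and $[0,1]$-valued on the range of the predictions. Each sample $n$ has a *type* $j(n)\in\{1,\dots,q\}$ and a *score* $z_n(\phi)\in[0,1]$ that is affine in $\phi(x_n)$. There are functions $g_{ij}\in\mathcal C$ such that

$$
\ell_i(\phi(x_n),y_n)-c_i=g_{i,j(n)}(z_n(\phi))\qquad\text{for all } i\ge1,\ n,\text{ and }\phi\in\mathcal F .
$$

**A.2** The dual (1) has a solution $\lambda^\star\in\Lambda$.

For bounded predictions, the losses of [1] satisfy A.1 after scaling, with $q$ the number of distinct labels in the sample. Binary classification has $q=2$. Regression with constraints on the residual $\phi(x)-y$ has $q=1$. Assumption A.2 is a normalization: if some model has all slacks at most $-\sigma<0$, it holds once $\ell_0$ is multiplied by $\sigma$.

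**Definition 1.** A *training* takes $\lambda\in\mathbb R^m_+$ and returns a minimizer in (1). An algorithm knows the sample, the losses, and the thresholds, but accesses $\mathcal P$ only through trainings. It *solves the dual* to accuracy $\eta$ if it outputs a number within $\eta$ of $D^\star$. It *learns* to accuracy $\eta$ if it outputs $\bar\phi\in\operatorname{conv}\mathcal P$ with

$$
R_N(\bar\phi)\le D^\star+\eta,\qquad s_i(\bar\phi)\le\eta\quad\text{for all } i. \tag{2}
$$

The output is allowed to combine models because a single minimizer can be infeasible even at $\lambda^\star$ [3, 5]. Note that $\bar\phi$ averages *predictions*, so it is a deterministic element of $\mathcal F$.

Suppose instead that a random draw from $\mathcal P$ satisfies (2) in expectation. By A.2, its expected risk is at least $D^\star-\eta$, so finding it solves the dual. The same is true of finding $\lambda$ with $d_N(\lambda)\ge D^\star-\eta$, after one more training.

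Throughout, $c$ and $C$ are positive absolute constants. For $a\in\{2,5/2\}$ and $0<\eta\le1$, we set

$$
T_a(q,\eta)=\min\left\{q\,(\eta\sqrt q)^{-1/a},\ \eta^{-2}\right\}.
$$

## 3. The cost of solving the dual

The slacks depend on a predictor only through the distribution of its scores within each type. Call a tuple $\mu=(\mu_1,\dots,\mu_q)$ of probability measures on $[0,1]$ a *profile*. With $\pi_j$ the fraction of samples of type $j$, set

$$
s_i(\mu)=\sum_j\pi_j\int g_{ij}\,d\mu_j .
$$

Each training rules out some multipliers, which we model by a game. Its additional coordinate will serve in Section 4 as a weight on the objective.

**Definition 2.** The *cutting game of depth* $\delta\in(0,1]$ starts from a nonempty compact convex set $\Omega_1\subseteq[0,1]\times\Lambda$. In round $t$, the player picks $w_t\in\Omega_t$. The opponent picks a number $s_0\in[-1,1]$ and a profile $\mu$, and

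$$
\Omega_{t+1}=\{w\in\Omega_t:\ \langle(s_0,s(\mu)),\,w-w_t\rangle\ge\delta\}.
$$

The game ends when this set is empty.

**Proposition 1.** *Under A.1, the player has a deterministic strategy that ends the game within $C\,T_2(q,\delta)$ rounds.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Under A.1 and A.2, the dual can be solved to accuracy $\eta$ with $C\,T_2(q,\eta)$ trainings.*

*Proof.* Play with depth $\eta$ on $\{1\}\times\Lambda$. Answer $w_t=(1,\lambda_t)$ with $s_0=0$ and the profile of the model $\phi_t$ trained at $\lambda_t$. In the round that removes $(1,\lambda^\star)$,

$$
D^\star\le R_N(\phi_t)+\langle\lambda^\star,s(\phi_t)\rangle<d_N(\lambda_t)+\eta .
$$

Output $\max_t d_N(\lambda_t)$. ∎

The exponent has a simple interpretation. At resolution $1/r$, a convex function has about $r$ independent bumps of height $r^{-2}$. A model whose scores concentrate on one bump feels its full height, so $r\approx\eta^{-1/2}$ bumps matter. Scores that are spread out would feel only an average of $r$ bumps, typically of size $r^{-5/2}$. We cannot force a trained model to spread its scores. The next section shows that averaging does this for us.

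## 4. The cost of learning by averaging

Fix a predictor $\bar\phi\in\mathcal F$, called the *anchor*.

**Definition 3.** The *segment profile* from $\bar\phi$ to $\phi\in\mathcal F$ has as $\mu_j$ the law of $z_n((1-U)\bar\phi+U\phi)$. Here $n$ is a uniformly chosen sample of type $j$, and $U$ is independent and uniform on $[0,1]$.

**Proposition 2.** *Under A.1, suppose the opponent may use only segment profiles from a fixed anchor known to the player. Then the player has a deterministic strategy that ends the game within $C\,T_{5/2}(q,\delta)$ rounds.*

*Proof.* See Appendix B. ∎

No smoothness or strong convexity is required, and the scores of the anchor may be distributed arbitrarily. To use Proposition 2, we improve the anchor in phases.

**Algorithm 1.** Let $\Omega=[\eta/2,1]\times\Lambda$. Train at $\lambda=0$ to obtain $\bar\phi$, and set $v=R_N(\bar\phi)$ and $\Delta=1$. While $\Delta>\eta/2$, do the following.

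1. Play the game of depth $\Delta/4$ on $\Omega$, using the strategy of Proposition 2 with anchor $\bar\phi$.
2. Given $w_t=(\lambda_{0,t},\lambda_t)$, train at $\lambda_t/\lambda_{0,t}$ to obtain $\phi_t$, and set $v\leftarrow\max\{v,d_N(\lambda_t/\lambda_{0,t})\}$. Answer with the gradient of the linear function
$$
F_t(\lambda_0,\lambda)=\int_0^1\Big[\lambda_0\big(R_N(\phi_{t,u})-v\big)+\langle\lambda,s(\phi_{t,u})\rangle\Big]du,
\qquad \phi_{t,u}=(1-u)\bar\phi+u\phi_t .
$$
3. When the game ends, find a probability vector $\alpha$ minimizing $\max_\Omega\sum_t\alpha_tF_t$. Set $\bar\phi\leftarrow\frac12\bar\phi+\frac12\sum_t\alpha_t\phi_t$ and $\Delta\leftarrow\frac34\Delta$.

Output $\bar\phi$.

**Proposition 3.** *Under A.1 and A.2, Algorithm 1 learns to accuracy $\eta$ with $C\,T_{5/2}(q,\eta)$ trainings.*

*Proof.* See Appendix C. ∎

The segments may leave $\mathcal P$, so their cuts may discard $\lambda^\star$. This is why the algorithm can finish without solving the dual.

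## 5. The retraining gap

Neither upper bound can be improved.

**Proposition 4.** *Let $q\ge1$, $0<\epsilon\le1/50$, and $0<\eta\le c\epsilon$. Consider randomized algorithms that succeed with probability at least $2/3$ under A.1 and A.2.*

1. *Solving the dual requires $c\,T_2(q,\eta/\epsilon)$ trainings, even if $\mathcal P$ is an $\epsilon$-parameterization of its convex hull.*
2. *Learning requires $c\,T_{5/2}(q,\eta)$ trainings, even if $\mathcal P$ is convex.*

*In both cases, the hard instances have non-negative $1$-Lipschitz losses and contain a model with all slacks equal to $-1/24$.*

*Proof.* See Appendix D. ∎

Corollary 1 and Propositions 3 and 4, with $\epsilon=1/50$, give our main result.

**Theorem 1.** *Let $T_{\rm dual}(q,\eta)$ and $T_{\rm learn}(q,\eta)$ be the least numbers of trainings with which a randomized algorithm can perform the two tasks of Definition 1, with probability at least $2/3$, on every instance satisfying A.1 and A.2. For all $q\ge1$ and $0<\eta\le c$,*

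$$
T_{\rm dual}(q,\eta)\asymp\min\{q^{3/4}\eta^{-1/2},\ \eta^{-2}\},
\qquad
T_{\rm learn}(q,\eta)\asymp\min\{q^{4/5}\eta^{-2/5},\ \eta^{-2}\}.
$$

*The implied constants are absolute, and deterministic algorithms attain both rates.*

The ratio of the two costs is of order $(q\eta^2)^{-1/20}$ when $q\le\eta^{-2}$, and is bounded otherwise. A richer parameterization does not remove it, since Proposition 4 gives the exponent $1/2$ for every fixed $\epsilon>0$. The hard instances use a number of constraints exponential in $q$. For fixed $q$, however, that number is only a constant multiple of the lower bound.

The cheaper predictor retains a statistical guarantee of the form sought in [1].

**Corollary 2.** *Assume also that $\ell_0,\dots,\ell_m$ are $L$-Lipschitz and that $\mathcal P$ is an $\epsilon$-parameterization of $\mathcal F$. Let $\zeta_N$ be the largest deviation between the empirical and expected value of any $\ell_i$ over $\operatorname{conv}\mathcal P$. The output of Algorithm 1 satisfies*

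$$
\mathbb E[\ell_0(\bar\phi(x),y)]\le P^\star+2L\epsilon+3\zeta_N+\eta,
\qquad
\mathbb E[\ell_i(\bar\phi(x),y)]\le c_i+\zeta_N+\eta .
$$

*Proof.* Let $f\in\mathcal P$ be within $\epsilon$ of a solution of (P-CSL). Then

$$
D^\star\le R_N(f)+\langle\lambda^\star,s(f)\rangle\le P^\star+2(L\epsilon+\zeta_N).
$$

Combine this with (2). ∎

Taking convex hulls does not change Rademacher complexity, so the usual bounds on $\zeta_N$ in terms of $\mathcal P$ apply [13]. For fixed $q$, therefore, $O(N^{1/5})$ trainings bring the optimization error down to the sampling scale $N^{-1/2}$.

## 6. Example

Suppose a score $\phi(x)\in[0,1]$ is to replace an existing one in a population with two groups and a binary label. We require that no group be treated worse at any threshold $t$. For each group $G$, the quantities

$$
\mathbb E\big[(t-\phi(x))_+\mathbf 1\{y=1,G\}\big]
\quad\text{and}\quad
\mathbb E\big[(\phi(x)-t)_+\mathbf 1\{y=0,G\}\big]
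$$

must not exceed their values under the existing score. These are second-order stochastic dominance constraints [14]. A grid of thresholds with spacing $\eta$ gives $m\approx4/\eta$ constraints and $q=4$ types. Under A.2 and with $\eta=N^{-1/2}$, the worst-case guarantees compare as follows.

| Method | Trainings |
|---|---|
| Multiplicative weights [4] | $\tilde O(N)$ |
| Cutting planes in $\mathbb R^m$ [7] | $\tilde O(N^{1/2})$ |
| Cutting planes in the basis of [9] | $\tilde O(N^{1/3})$ |
| Corollary 1 | $O(N^{1/4})$ |
| Algorithm 1 | $O(N^{1/5})$ |

## 7. Conclusion

We determined how many unconstrained trainings are needed to learn under convex constraints on a scalar score, and showed that solving the empirical dual can take polynomially more. The convexity that controls the parameterization gap in [1] thus also offers a computational saving, which is obtained by averaging predictions during the search.

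We counted only trainings. The player's strategy also computes means of log-concave densities in dimension at most $m+1$, and we have not analyzed that cost. Vector-valued scores remain open, as does the exact dependence of the cost of the dual on $\epsilon$ when $\eta\ll\epsilon\ll1$.

## A. Proof of Proposition 1

The proof embeds the game in a Euclidean space where every cut removes a constant fraction of a potential. For a nonempty compact convex $K\subset\mathbb R^d$ and a standard Gaussian vector $G$, the potential is the Wills functional

$$
W(K)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,K)^2/2}\,dx
=\mathbb E\sup_{x\in K}e^{\langle G,x\rangle-\|x\|^2/2}\ \ge\ 1 .
$$

Write $\operatorname{gw}(S)=\mathbb E\sup_{x\in S}\langle G,x\rangle$ for the Gaussian width. We use two published facts.

- **(F1)** Every nonempty bounded $S\subset\mathbb R^d$ satisfies $\mathbb E\sup_{x\in S}e^{\langle G,x\rangle-\|x\|^2/2}\le e^{\operatorname{gw}(S)}$ [15, 16].
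- **(F2)** A log-concave probability density gives mass at least $1/e$ to every closed halfspace containing its mean [17].

Let $\operatorname{cen}(K)$ be the mean of the density proportional to $e^{-\operatorname{dist}(x,K)^2/2}$.

**Lemma 1.** *We have $\operatorname{cen}(K)\in K$. If $\|b\|\le1$ and $K'$ is a nonempty compact convex subset of $\{x\in K:\langle b,x-\operatorname{cen}(K)\rangle\ge4\}$, then $W(K')\le0.9\,W(K)$.*

*Proof.* Let $\Pi$ be the projection onto $K$ and let $V=\frac12\operatorname{dist}(\cdot,K)^2$. The function $V$ is convex, and its gradient $\nabla V(x)=x-\Pi(x)$ is $1$-Lipschitz. Let $X$ have density proportional to $e^{-V}$. Integration by parts gives

$$
\mathbb E\nabla V(X)=0,\qquad
\mathbb E\langle b,\nabla V(X)\rangle^2=\mathbb E\,\partial_b^2V(X)\le1 .
$$

The first identity shows that $\operatorname{cen}(K)=\mathbb E\,\Pi(X)\in K$.

By (F2) and Chebyshev's inequality, with probability at least $1/e-1/9$ we have both $\langle b,X-\operatorname{cen}(K)\rangle\le0$ and $\langle b,\nabla V(X)\rangle\ge-3$. On this event, $\langle b,\Pi(X)-\operatorname{cen}(K)\rangle\le3$. Every $x'\in K'$ then satisfies $\|x'-\Pi(X)\|\ge1$, and hence

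$$
\|X-x'\|^2\ge\|X-\Pi(X)\|^2+\|x'-\Pi(X)\|^2\ge\operatorname{dist}(X,K)^2+1 .
$$

Therefore $W(K')/W(K)\le1-(1/e-1/9)(1-e^{-1/2})<0.9$. ∎

Next, we choose the Euclidean structure. An *$r$-mesh* divides $[0,1]$ into $r$ equal *cells*, and divides cell $\tau$ into $\kappa_\tau\ge1$ equal intervals, where $\kappa=\sum_\tau\kappa_\tau\le4r$. Denote these intervals by $I_k=[p_k,p_{k+1}]$ and their lengths by $l_k$. For Lipschitz $g$, define the Hilbert norm

$$
\|g\|^2=\sum_{k=1}^{\kappa}\left[\frac{g(p_k)^2}{l_k^2}+\frac1{l_k}\int_{I_k}(g')^2\right].
$$

By Cauchy–Schwarz,

$$
\sum_k l_k^{-2}\sup_{I_k}g^2\le2\|g\|^2,
\qquad\text{so that}\qquad
\sup|g|\le\sqrt2\,r^{-1}\|g\| . \tag{3}
$$

We bound $W$ through a cover by sets of small width, a device also used in [18].

**Lemma 2.** *In the norm of any $r$-mesh, $r\mathcal C$ is a union of at most $e^{Cr}$ sets of Gaussian width at most $10r$.*

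*Proof.* Take $g'$ to be the right derivative, and the left derivative at $1$. Label $g\in\mathcal C$ by the integers

$$
\alpha_k=\lfloor rg'(p_k)\rfloor\quad(k\le\kappa+1),\qquad
\beta_k=\lfloor rg(p_k)/l_k\rfloor\quad(k\le\kappa).
$$

The sequence $\alpha$ is nondecreasing in $[-r,r]$, so it has at most $2^{6r+1}$ possible values. Put $S_k=\alpha_{k+1}-\alpha_k+1$. Then $\sum_kS_k\le6r$, and on $I_k$ the function $rg'-\alpha_k$ is nondecreasing with values in $[0,S_k]$.

Since $l_1\ge1/(4r^2)$, there are at most $8r^3+2$ values of $\beta_1$. Given $\alpha$ and $\beta_k$, the number $rg(p_{k+1})$ lies in a known interval of length $(1+S_k)l_k$. So $\beta_{k+1}$ has at most $3e^{S_k}\max\{1,l_k/l_{k+1}\}$ possible values. Moreover,

$$
\prod_k\max\{1,l_k/l_{k+1}\}\le\prod_\tau\kappa_\tau\le e^{4r}.
$$

Hence there are at most $e^{Cr}$ labels.

The map $rg\mapsto\big(rg(p_k)/l_k,\ rg'(p_k+l_k\,\cdot)\big)_k$ is an isometry into $(\mathbb R\oplus L_2[0,1])^\kappa$. It sends the functions with a given label into a translate of $\prod_k([0,1]\times S_k\mathcal M)$, where $\mathcal M$ is the set of nondecreasing functions from $[0,1]$ to $[0,1]$.

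The set $\mathcal M$ is the closed convex hull of the indicators $\mathbf 1_{[t,1]}$. Its width is therefore the expected maximum of Brownian motion on $[0,1]$, which is less than $1$. The product has width at most $\kappa+\sum_kS_k\le10r$. ∎

**Lemma 3.** *Let $a\in\{2,5/2\}$. Suppose that, for each type $j$ and each $r\ge1$, the player knows an $r$-mesh in whose norm*

$$
\Big|\int g\,d\mu_j\Big|\le17\,r^{1-a}\|g\| \tag{4}
$$

*for all Lipschitz $g$ and all profiles available to the opponent. Then the player can end the game within $C\,T_a(q,\delta)$ rounds.*

*Proof.* Ignore empty types. For $w=(\lambda_0,\lambda)\in\mathbb R^{m+1}$, write $g_{w,j}=\sum_{i\ge1}\lambda_ig_{ij}$. This function belongs to $\mathcal C$ whenever $w\in\Omega_1$.

Suppose first that $q\le\delta^{-2}$. Give type $j$ the mesh with $r_j=\lceil(136\,\pi_j\sqrt q/\delta)^{1/a}\rceil$. By concavity, $\sum_jr_j\le C\,T_a(q,\delta)$. Define a linear map into the orthogonal sum of $\mathbb R$ and the mesh spaces by

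$$
\Phi w=\big(8\lambda_0/\delta,\ (r_jg_{w,j})_j\big).
$$

By (4) and Cauchy–Schwarz, every answer of the opponent satisfies

$$
|\langle(s_0,s(\mu)),w\rangle|
\le|\lambda_0|+17\sum_j\pi_jr_j^{-a}\|r_jg_{w,j}\|
\le\frac\delta4\|\Phi w\|
\qquad\text{for all } w.
$$

The answer therefore has the form $w\mapsto\frac\delta4\langle b,\Phi w\rangle$, with $b$ in the range of $\Phi$ and $\|b\|\le1$.

Work in this finite-dimensional range, put $K_t=\Phi\Omega_t$, and choose $w_t\in\Omega_t$ with $\Phi w_t=\operatorname{cen}(K_t)$. By Lemma 1, $1\le W(K_t)\le0.9^{t-1}W(K_1)$ as long as $K_t$ is nonempty.

To bound $W(K_1)$, split the first coordinate into unit intervals and apply Lemma 2 to each of the others. This covers $K_1$ by at most $(9/\delta)e^{C\sum_jr_j}$ subsets of width at most $1+10\sum_jr_j$. Summing (F1) over them gives

$$
\log W(K_1)\le\log(9/\delta)+C\sum_jr_j\le C\,T_a(q,\delta).
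$$

Now suppose that $q>\delta^{-2}$, so that $T_a(q,\delta)=\delta^{-2}$. Use the mesh with a single interval and set $\Phi w=(\lambda_0,(\sqrt{\pi_j}\,g_{w,j})_j)$. Then $\|\Phi w\|^2\le3$ on $\Omega_1$, and (3) gives $|\langle(s_0,s(\mu)),w\rangle|\le\sqrt3\|\Phi w\|$ for all $w$. Let $w_t$ minimize $\|\Phi w\|$ over $\Omega_t$. By convexity of $\Omega_t$,

$$
\|\Phi w_{t+1}\|^2\ge\|\Phi w_t\|^2+\|\Phi(w_{t+1}-w_t)\|^2\ge\|\Phi w_t\|^2+\delta^2/3 .
$$

The game lasts at most $1+9\delta^{-2}$ rounds. ∎

By (3), condition (4) holds with $a=2$ for every mesh and every profile. This proves Proposition 1. ∎

## B. Proof of Proposition 2

By Lemma 3, it suffices to verify (4) with $a=5/2$. Fix a type $j$ and an integer $r$. Assign each point of $[0,1]$ to one cell containing it, and let $\nu_\tau$ be the fraction of samples of type $j$ whose anchor score is assigned to cell $\tau$.

For $b\in\mathbb R_+^r$, define the maximal function

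$$
(Mb)_\tau=\max_{J\ni\tau}\frac1{|J|}\sum_{\tau'\in J}b_{\tau'},
$$

where $J$ ranges over the intervals of $\{1,\dots,r\}$. We need the weighted inequality of Fefferman and Stein [19], and include its short proof.

The set $\{Mb>t\}$ is a union of intervals on which $b$ has average greater than $t$. A minimal subcover contains each index at most twice. For each $J$ in it,

$$
|J|\le\frac1t\sum_{\tau\in J}b_\tau,
\qquad
\nu(J)\le\frac{\nu(J)}{t|J|}\sum_{\tau\in J}b_\tau\le\frac1t\sum_{\tau\in J}b_\tau(M\nu)_\tau .
$$

Summing over the subcover gives

$$
\#\{Mb>t\}\le\frac2t\sum_\tau b_\tau,
\qquad
\nu\{Mb>t\}\le\frac2t\sum_\tau b_\tau(M\nu)_\tau . \tag{5}
$$

Since $Mb\le t/2+M(b\,\mathbf 1\{b>t/2\})$, the second bound yields

$$
\sum_\tau\nu_\tau(Mb)_\tau^2
\le\int_0^\infty2t\cdot\frac4t\sum_{\tau:\,b_\tau>t/2}b_\tau(M\nu)_\tau\,dt
=16\sum_\tau b_\tau^2(M\nu)_\tau . \tag{6}
$$

Now refine the cells near which the anchor concentrates, by taking $\kappa_\tau=\lceil\sqrt{r(M\nu)_\tau}\,\rceil$. By the first bound in (5), the $k$-th largest entry of $M\nu$ is at most $2/k$. Hence

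$$
\sum_\tau\kappa_\tau\le r+\sum_{k=1}^r\sqrt{2r/k}\le4r,
$$

so this is an $r$-mesh. Each interval $I_k$ in cell $\tau$ satisfies $(M\nu)_\tau\le\kappa_\tau^2/r=r^{-3}l_k^{-2}$.

Given $g$, let $b_\tau$ be the maximum of $|g|$ on the closed cell $\tau$. Consider a segment that starts in cell $\tau$, and let $J$ be the interval of cells from its start to its end. If $|J|\le2$, then $|g|\le2(Mb)_\tau$ on the segment. If $|J|\ge3$, the segment has length at least $|J|/(3r)$, and the integral of $|g|$ over it is at most $r^{-1}\sum_Jb$. In both cases, the average of $|g|$ on the segment is at most $3(Mb)_\tau$.

Average this bound over the samples, then use Cauchy–Schwarz, (6), and (3):

$$
\Big|\int g\,d\mu_j\Big|
\le3\sum_\tau\nu_\tau(Mb)_\tau
\le12\Big(\sum_\tau b_\tau^2(M\nu)_\tau\Big)^{1/2}
\le12\sqrt2\,r^{-3/2}\|g\| .
$$

Since $12\sqrt2<17$, this proves (4). ∎

## C. Proof of Proposition 3

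First, $D^\star\le1$. Indeed, if $\inf_{\mathcal P}\langle\lambda,s(\phi)\rangle>0$ for some $\lambda\ge0$, then $d_N$ is unbounded along the ray through $\lambda$, contradicting A.2. Hence $d_N\le1$ everywhere. It follows that $0\le v\le D^\star\le1$ throughout the algorithm.

The gradient of $F_t$ thus consists of a number in $[-1,1]$ and the slacks of a segment profile. It is a legal answer in the game of Proposition 2.

Define

$$
H_v(\phi;\lambda_0,\lambda)=\lambda_0(R_N(\phi)-v)+\langle\lambda,s(\phi)\rangle .
$$

On $\Omega$, this is convex in $\phi$ and nonincreasing in $v$. We claim that between phases,

$$
\max_{w\in\Omega}H_v(\bar\phi;w)\le\Delta . \tag{7}
$$

This holds initially because $s_i\le1$. Suppose it holds at the start of a phase. After $v$ is updated in round $t$,

$$
H_v(\phi_t;w_t)=\lambda_{0,t}\big(d_N(\lambda_t/\lambda_{0,t})-v\big)\le0 .
$$

Convexity and (7) then give $F_t(w_t)\le\Delta/2$. Every $w\in\Omega$ is removed in some round $t$, and in that round

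$$
F_t(w)<F_t(w_t)+\Delta/4\le3\Delta/4 .
$$

By the minimax theorem, the vector $\alpha$ of step 3 satisfies $\max_\Omega\sum_t\alpha_tF_t\le3\Delta/4$. The new anchor equals $\sum_t\alpha_t\int_0^1\phi_{t,u}\,du$. Jensen's inequality and the fact that $v$ only increases now prove (7) for the next phase.

At termination, $\Delta\le\eta/2$. Taking $w=(1,0)$ in (7) gives $R_N(\bar\phi)\le D^\star+\eta/2$. Taking $\lambda_0=\eta/2$ and $\lambda$ the $i$-th unit vector gives

$$
s_i(\bar\phi)\le\frac\eta2+\frac\eta2\big(v-R_N(\bar\phi)\big)\le\eta .
$$

Finally, the depths of the games decrease geometrically and all exceed $\eta/8$. Since $\delta^{2/5}T_{5/2}(q,\delta)$ is nonincreasing in $\delta$, the bounds of Proposition 2 sum to at most $C\,T_{5/2}(q,\eta)$. ∎

## D. Proof of Proposition 4

The proof hides a vector of signs in $\mathcal P$, following the classical scheme of [7] and its fat-shattering form in [20]. The task is to realize the scheme with convex losses and, for part 2, with a convex class. We use the following standard form of Kashin's theorem [21].

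**Lemma 4.** *For every integer $H\ge1$, there are $h\ge H/200$ and $V\in\{\pm1\}^{h\times H}$ with the following property. For each $\xi\in\{\pm1\}^h$, some $u\in[-1,1]^H$ satisfies $Vu/H=\xi/(2\sqrt H)$.*

*Proof.* If $H<100$, take a single row of ones. Otherwise, let $h=\lfloor H/100\rfloor$ and choose $V$ uniformly at random. Khintchine's inequality, with its sharp constant $1/\sqrt2$, together with symmetrization and contraction gives

$$
\mathbb E\inf_{\|z\|_2=1}\frac{\|V^\top z\|_1}{H}\ge\frac1{\sqrt2}-2\sqrt{\frac hH}\ge\frac12 .
$$

The function $\|V^\top z\|_1/H$ is the support function of $\{Vu/H:u\in[-1,1]^H\}$. For some $V$, this set therefore contains the Euclidean ball of radius $1/2$. ∎

**Samples and losses.** Fix $0<\omega\le1/100$ and a positive multiple $r$ of $3$. Divide $[3/4,3/4+\omega]$ into $r$ cells of length $l=\omega/r$, with midpoints $p_\tau$. The sample has three blocks. Each block contains one point with label $j$ for every pair $(j,\tau)$ with $j\le q$ and $\tau\le r$. All features are distinct, models vanish off the sample, and scores equal predictions.

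The constraints are indexed by $\tau\le r$ and $\sigma\in\{\pm1\}^q$. The losses are

$$
\ell_0(p,j)=(3/4-p)_+,\qquad
\ell_{\tau,\sigma}(p,j)=(p-p_\tau+\sigma_jl/2)_+ .
$$

Every model will have the following form.

- On block 1, it predicts a constant in $[0,3/4]$. This sets $R_N$ to any desired value in $[0,1/4]$ without affecting the slacks.
- On block 2, it predicts a *pattern* $\psi(j,\tau)\in[3/4,3/4+\omega]$.
- On block 3, it predicts $1-\vartheta/8$ with $\vartheta\in[0,1]$. This lowers every slack by $\vartheta/24$.

Unless stated otherwise, $\vartheta=0$. We choose the thresholds so that a reference pattern $\psi_\circ$ has zero slacks.

For $u\in[-1,1]^{q\times r}$, define a multiplier of unit $\ell_1$ norm by

$$
\lambda^u_{\tau,\sigma}=\frac1r\prod_j\frac{1+\sigma_ju_{j\tau}}2 .
$$

The function $\sum_{\tau,\sigma}(\lambda^u-\lambda^0)_{\tau,\sigma}\,\ell_{\tau,\sigma}(\cdot,j)$ vanishes at $3/4$ and has slope $u_{j\tau}/(2r)$ on cell $\tau$. Call it $E_j^u$.

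**Patterns.** For each $a\in\{2,5/2\}$, we construct patterns $\psi_{k,\beta}$ indexed by $k\le\kappa$ and $\beta\in\{-1,0,1\}$, where $\kappa\ge qr/600$. Their slacks have the form $s_k^0+\beta s_k^1$, with $\sum_ks_k^0=0$. Moreover, for each $\xi\in\{\pm1\}^\kappa$, some $u$ satisfies

$$
\langle s_k^0,\lambda^u-\lambda^0\rangle=0,\qquad
\langle s_k^1,\lambda^u-\lambda^0\rangle=\gamma\xi_k
\quad\text{for all } k,
\qquad
\gamma=\frac{\omega}{24\sqrt q\,r^a}. \tag{8}
$$

*Case $a=5/2$.* Apply Lemma 4 with $H=qr$, let $\kappa=h$, and set

$$
\psi_\circ(j,\tau)=p_\tau,\qquad
\psi_{k,\beta}(j,\tau)=p_\tau+\beta V_{k,(j,\tau)}\,l/2 .
$$

All losses are affine on each cell. Hence $s_k^0=0$ and

$$
\langle s_k^1,\lambda^u-\lambda^0\rangle=\frac l{12r}\cdot\frac{(Vu)_k}{qr}.
$$

Lemma 4 gives (8).

*Case $a=2$.* Group the cells into consecutive triples. Let $\psi_\circ(j,\tau)$ be the midpoint of the triple containing cell $\tau$. Apply Lemma 4 with $H=q$. For a pair $k=(\tau',i)$ consisting of a middle cell $\tau'$ and a row $i$ of $V$, set

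$$
\psi_{k,\beta}(j,\tau)=p_{\tau'}+\beta V_{ij}\,l/2\qquad\text{for all }\tau .
$$

Thus $\kappa=hr/3$. The constraint values of the patterns $\psi_{k,0}$ average to those of $\psi_\circ$, so $\sum_ks_k^0=0$.

Restrict to those $u$ with $u_{j,\tau'\pm1}=-u_{j\tau'}/2$ for each middle cell $\tau'$. Then $E_j^u$ vanishes at the midpoint of every triple, which gives the first identity in (8). Also,

$$
\langle s_k^1,\lambda^u-\lambda^0\rangle=\frac l{12r}\cdot\frac{(Vu_{\cdot\tau'})_i}{q}.
$$

Applying Lemma 4 to each triple gives the second identity.

**Classes.** Say that a model with slack vector $s$ has *discount* $\rho\in[0,\gamma]$ if its risk is set to $1/8-\langle s,\lambda^0\rangle-\rho$. This value lies in $[0,1/4]$, and the Lagrangian of the model is

$$
1/8+\langle s,\lambda-\lambda^0\rangle-\rho .
$$

For $\xi\in\{\pm1\}^\kappa$, let $\mathcal P_\xi$ consist of

- the pattern $\psi_\circ$ with every $\vartheta\in[0,1]$ and discount $0$;
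- the patterns $\psi_{k,0}$ with discount $0$;
- the patterns $\psi_{k,\xi_k}$ with discount $\gamma$.

Let $\mathcal P'_\xi$ contain one extra model, namely $\psi_\circ$ with discount $\gamma/4$.

At the multiplier given by (8), every model of $\mathcal P_\xi$ has Lagrangian $1/8$. The models with zero slacks have constant Lagrangians. Therefore $D^\star=1/8$ for $\mathcal P_\xi$ and $D^\star=1/8-\gamma/4$ for $\mathcal P'_\xi$. Both classes satisfy A.1 and A.2, and the model with $\vartheta=1$ has all slacks equal to $-1/24$.

When $a=5/2$, the prediction at each sample stays in one interval on which all losses are affine. We may therefore replace both classes by their convex hulls. This leaves $d_N$ unchanged, and the old minimizers remain valid.

When $a=2$, compare any convex combination of models with the model of the first kind having the same average $\vartheta$. They agree on block 3, differ by at most $\omega$ on block 2, and differ by at most $\omega+3\gamma\le2\omega$ on block 1. So both classes are $2\omega$-parameterizations of their convex hulls.

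**Information revealed by a training.** Draw $\xi$ uniformly. Given $\lambda$, list the candidate models in increasing order of Lagrangian, with a fixed rule for ties. The list includes both signs for every $k$. Since the Lagrangian is affine in $\vartheta$, only $\vartheta\in\{0,1\}$ need be listed. The training returns the first candidate that belongs to the class.

Run the algorithm on $\mathcal P_\xi$, and reveal $\xi_k$ when the scan first meets $\psi_{k,1}$ or $\psi_{k,-1}$. Given the past, each new sign is uniform and ends the scan with probability $1/2$. Hence $T$ trainings reveal at most $2T$ signs in expectation. With probability at least $1-4T/\kappa$, they reveal at most $\kappa/2$.

On this event, consider any of the queries $\lambda$, and write $e_k=\langle s_k^0,\lambda-\lambda^0\rangle$. The model $\psi_{k,0}$ gives $d_N(\lambda)\le1/8+e_k$ for every $k$. If $\xi_k$ is never revealed, both signed candidates come after the returned model, so $d_N(\lambda)\le1/8+e_k-\gamma$. Averaging over $k$ and using $\sum_ke_k=0$,

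$$
d_N(\lambda)\le1/8-\gamma/2<1/8-\gamma/4 .
$$

The extra model of $\mathcal P'_\xi$ is thus never returned. With the same random bits, the runs on $\mathcal P_\xi$ and $\mathcal P'_\xi$ coincide.

If $\gamma>8\eta$, no output solves both duals. The two success probabilities therefore sum to at most $1+4T/\kappa$. Since each is at least $2/3$,

$$
T\ge\kappa/12\ge qr/7200 . \tag{9}
$$

For a convex class, a learner also solves the dual. Indeed, $\bar\phi\in\mathcal P$, so (2) and A.2 give $|R_N(\bar\phi)-D^\star|\le\eta$. Thus (9) applies to learning when $a=5/2$.

**Choice of parameters.** Put $Q=\omega/(192\eta)$, which is at least $32$ when the constant in the statement is small enough. Use the construction with $q'=\min\{q,\lfloor(Q/32)^2\rfloor\}$ labels. Let $r$ be the largest multiple of $3$ with $\sqrt{q'}\,r^a<Q$. Then $r\ge3$, $\gamma>8\eta$, and $2r\ge(Q/\sqrt{q'})^{1/a}$. It follows that

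$$
q'r\ge c\,T_a(q,1/Q).
$$

In (9), take $a=2$ and $\omega=\epsilon/2$ for part 1. Take $a=5/2$ and $\omega=1/100$ for part 2. ∎
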